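# On the Stability of Nearly Compatible Conditionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependency networks and masked models learn one conditional per variable. They obtain a joint distribution as the stationary law of a Gibbs sampler that cycles through these conditionals, which are slightly wrong and generally incompatible. We determine how wrong the joint can be, without any assumption on mixing.

Let the truth be a bounded-degree Markov random field on $n$ variables with conditionals bounded below, and let every learned log-conditional be within $\varepsilon$ of the true one. On the $d$-dimensional grid, $d\ge2$, the worst KL divergence per variable is $(\log 1/\varepsilon)^{-1/(d-1)}$, up to powers of $\log\log 1/\varepsilon$. It tends to zero with $\varepsilon$ on every hyperfinite family of graphs. On general bounded-degree graphs it does not: an error of $\exp(-n/\mathrm{polylog}\,n)$ can cost one nat per variable. Compatible conditionals, in contrast, cost at most $2\varepsilon$ per variable on every graph.

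## 1 Introduction

Predicting one variable from the others is often easier than modeling all of them together. Dependency networks [14] build on this observation. They fit each conditional separately and define the joint by running a Gibbs sampler with the fitted conditionals. Since these need not be the conditionals of any distribution, the procedure is called *pseudo-Gibbs sampling*. The same issue arises for generative stochastic networks [3] and masked language models [29].

Heckerman et al. [14] argued that accurate conditionals are nearly compatible and should give a nearly correct joint. They left open when the stationary law really is insensitive to the errors. Two kinds of guarantee are available.

- **Guarantees from mixing** [23, 27] multiply the error by a mixing time or a condition number. At low temperature this factor is exponential in a power of $n$.
- **Guarantees from weak dependence** [26] are uniform in $n$, but they exclude models with several phases.

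This leaves the basic question: *does an accuracy that is independent of the number of variables suffice for a small error per variable, and if so, what accuracy?*

We answer it for worst-case errors. The question concerns compatibility and determinacy, as studied by Liu et al. [20]. They showed that two conditionals need to fit together only on a suitable region, and that on a well-connected region they then determine the joint. We prove a quantitative analogue of the second statement for many variables. We then construct conditionals that are everywhere close to those of the truth, but on the likely region are exactly those of a very different distribution.

**(1)** We prove a stability bound that depends on the separators of the graph and holds at every temperature (Sec. 2).

**(2)** We show that the bound is tight on grids up to iterated logarithms, and that stability fails on general graphs (Sec. 3).

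Both results cover the random scan and every ordered scan.

| Conditionals | Graphs | Worst KL per variable |
|---|---|---|
| compatible | all | at most $2\varepsilon$ (classical) |
| arbitrary | paths | $O(\sqrt\varepsilon)$ |
| arbitrary | grids, $d\ge2$ | $(\log1/\varepsilon)^{-1/(d-1)+o(1)}$ |
| arbitrary | hyperfinite, bounded degree | tends to $0$ with $\varepsilon$ |
| arbitrary | bounded degree | $\Theta(1)$ for every $\varepsilon>0$ |

### 1.1 Related work

**Perturbation theory.** Schweitzer [27] and Mitrophanov [23] bound the sensitivity of general Markov chains. O'Cinneide [24] bounds the effect of relative errors by a multiple of the number of states, and a biased walk on a long path shows that such amplification can occur. That example does not apply directly here. Our conditionals are local and bounded below, so any two states are joined by $n$ moves of constant conditional probability.

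**Masked models.** Li et al. [19] relate the statistical efficiency of masked prediction to mixing. Cai and Shi [8] study its blindness to the weights of separated modes. These works measure errors on average over the data. Our lower bounds hold even when the conditionals are accurate in every context. Emerson [12] proves that deciding compatibility is hard for succinctly encoded conditionals.

**Techniques.** The upper bound builds on the free-energy method of Holley [16], recently developed for slowly mixing chains in [21]. It also uses the canonical paths of [6] and a tensorization argument of the kind in [9]. Our counter adapts probabilistically checkable reconfiguration [15, 18] and the expander-based degree reduction of [25]. Driving a reversible computation by a weak bias is Bennett's idea [4].

## 2 Stability and Determinacy Theory

**Setup.** Let $G$ be a graph on $n$ sites with degrees at most $\Delta$. Each site takes one of $k\ge2$ values. A *$\delta$-field* on $G$ is a positive distribution $\mu$ whose conditionals $\mu_i(x_i|x_{-i})$ are at least $\delta$ and depend on $x_{-i}$ only through the neighbors of $i$.

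Learned conditionals $q_i(x_i|x_{-i})$ may depend on the whole context. They are *$\varepsilon$-accurate* if
$$|\log q_i(x_i|x_{-i})-\log\mu_i(x_i|x_{-i})|\le\varepsilon\quad\text{for all }i,x.$$
Let $Q_i$ be the kernel that resamples site $i$ from $q_i$. The *random scan* is $\frac1n\sum_iQ_i$. An *ordered scan* is $Q_1\cdots Q_n$, for any fixed numbering of the sites. Each has a unique stationary law, denoted $\nu$. Every statement below holds for each scan.

**Definition 2.1 (stability).** For fixed $k$ and $\delta$, let
$$\mathrm{Err}_G(\varepsilon):=\sup\frac1n\mathrm{KL}(\nu\|\mu),$$
where the supremum is over $\delta$-fields $\mu$ on $G$ and $\varepsilon$-accurate $q$. A family of graphs is *stable* if, for all $k$ and $\delta$, $\sup_G\mathrm{Err}_G(\varepsilon)\to0$ as $\varepsilon\to0$.

We write $\lambda:=\log(1/\varepsilon)$. The symbols $\mathbb E_i$ and $\mathrm{Var}_i$ denote mean and variance over $x_i$ given $x_{-i}$.

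### 2.1 Compatible Case

The baseline is a consequence of Brook's lemma [7].

**Proposition 2.2 (stability, compatible).** *If $\varepsilon$-accurate conditionals are those of a joint distribution, then this joint is $\nu$, and $|\log(\nu/\mu)|\le2\varepsilon n$ everywhere.*

Indeed, the joint is invariant under each $Q_i$. Changing one site changes $\log(\nu/\mu)$ by at most $2\varepsilon$, and this function cannot be everywhere positive or everywhere negative.

So slow mixing alone does not amplify uniformly small errors. Any larger effect is due to incompatibility.

### 2.2 Incompatible Case

#### 2.2.1 Stability from separators

A graph has *width* at most $\omega$ if its vertices can be ordered so that every prefix contains at most $\omega$ vertices with a neighbor outside the prefix. Let $G^2$ join the sites at distance at most two in $G$.

**Theorem 2.3 (stability bound).** *Let $S$ be a set of sites such that every component of $G^2-S$ has at most $b$ vertices and width at most $\omega$. Then, with $C=C(\Delta,\delta)$,*
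$$\mathrm{KL}(\nu\|\mu)\le C|S|+b^3e^{C(\omega+1)}\,n\varepsilon^2.$$

The proof is in Appx. C.1. Each update adds at most $\varepsilon^2/2$ to the divergence, so at stationarity updates also remove little on average. Small blocks must therefore be close to equilibrium given their surroundings. The separator costs a constant per site.

A family of graphs is *hyperfinite* if for every $\theta>0$ there is a $b$ such that each member can be cut into components of size at most $b$ by deleting a fraction at most $\theta$ of its vertices.

**Corollary 2.4.** *Every hyperfinite family of bounded degree is stable. For small $\varepsilon$, paths have $\mathrm{Err}_G(\varepsilon)\le C\sqrt\varepsilon$, and grids $[m]^d$ with $d\ge2$ have $\mathrm{Err}_G(\varepsilon)\le C\lambda^{-1/(d-1)}$. Here $C=C(d,\delta)$.*

#### 2.2.2 Determinacy on a region

In [20, Thms. 2.3 and 2.4], the region on which the conditionals determine the joint is one that the sampler never leaves. Positive conditionals have no such region other than the whole space. The next theorem allows the region to leak.

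**Theorem 2.5 (robust determinacy).** *Let $q$ be any positive conditionals and $\pi$ any positive distribution. Define*
$$B_i:=\{x:q_i(\cdot|x_{-i})\ne\pi_i(\cdot|x_{-i})\},\qquad\xi:=\sum_i\pi(B_i).$$
*For every $K>0$, the function $g:=\nu/(\nu+K\pi)$ satisfies*
$$\sum_i\mathbb E_\pi\mathrm{Var}_i(g)\le3n^2\xi.$$

The proof is in Appx. C.2. The theorem forces $\nu$ to be nearly proportional to $\pi$ on any set whose internal connections are much stronger than the leak $\xi$. The leak is measured under $\pi$, so we need not know what the sampler does outside the region or how long it stays there.

## 3 Error Amplification using Incompatible Conditionals

We now build a field whose likely configurations form an exponentially long corridor. A bias of $\varepsilon$ per step along the corridor adds up to a large tilt. No joint on the whole space has this bias, because there are shortcuts of length $n$. But the shortcuts are so unlikely that Thm. 2.5 lets us ignore them.

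### 3.1 A Robust Counter

For a system of constraints on $y\in\Sigma^N$, let $V(y)$ count the violated constraints. Let $|y-y'|$ denote Hamming distance.

**Proposition 3.1 (robust counter).** *There are an alphabet $\Sigma$ and constants $\Delta_0\ge3$, $\eta>0$, $c>0$ with the following property. For every large $\ell$ there is a constraint system on $N$ variables, $\ell\le N\le\ell\log^c\ell$, and a function $s:\Sigma^N\to\{0,\dots,2^\ell-1\}$ such that:*

*(i) Each constraint has at most three variables, and each variable occurs in at most $\Delta_0$ constraints.*

*(ii) There are satisfying assignments $y^0,y^1$ with $s(y^0)=1$ and $s(y^1)\ge2^{\ell-1}$. They are joined by single-variable changes along which $V\le\Delta_0$.*

*(iii) If $V(y)$, $V(y')$ and $|y-y'|$ are all at most $\eta N$, then $|s(y)-s(y')|\le1$.*

Thus the counter can run from start to finish with almost no violations, but it cannot skip ahead without violating a linear number of constraints. Appx. C.3 gives the construction.

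### 3.2 Tilting the Counter

Fix the absolute constants
$$\kappa:=\log|\Sigma|,\quad\alpha:=\frac{\eta}{2\Delta_0},\quad H:=\frac{\kappa+2}{\alpha},\quad A:=H+\kappa+3,\quad J:=\frac{3\kappa+2A+H+3}{0.4\,\eta},$$
and define
$$W(y):=\exp\big(-JV(y)-H|y-y^0|\big),\qquad\varepsilon_\ell:=2AN2^{-\ell}.\tag{1}$$
The weight $W$ penalizes violations and holds the counter near its start.

To accommodate grids, we allow hidden variables $h$. A *realization* of the counter is a $\delta$-field $\mu(y,h)$ with the following properties:

- It has $n\le N^{O(1)}$ sites, each holding $r$ variables over $\Sigma$.
- The marginal of $y$ is proportional to $W$.
- Given $y$, the hidden variables form a field on a graph of width $O(\log N)$.

Here $r$, $\delta$ and the implied constants do not depend on $\ell$.

Let $\pi(y,h)\propto\mu(y,h)e^{\varepsilon_\ell s(y)}$. Call a context $x_{-i}$ *good* if $V\le\eta N$ for every value of site $i$. Set
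$$q_i(\cdot|x_{-i}):=\begin{cases}\pi_i(\cdot|x_{-i}),&x_{-i}\text{ good},\\ \mu_i(\cdot|x_{-i}),&\text{otherwise}.\end{cases}\tag{2}$$

**Theorem 3.2 (amplification).** *For any realization and all large $\ell$, the conditionals (2) are $\varepsilon_\ell$-accurate, and some event $U$ satisfies*
$$\mu(U)\ge1-5e^{-N},\qquad\nu(U)\le e^{-N}.$$
*In particular, $\mathrm{KL}(\nu\|\mu)$ and $\mathrm{KL}(\mu\|\nu)$ are both at least $N-3$.*

The proof is in Appx. C.4. The simplest realization has one site per counter variable and no hidden variables. It gives the following.

**Corollary 3.3 (instability, general graphs).** *There are constants $k,\Delta,\delta,C$ such that, for infinitely many $n$, some $\delta$-field of degree at most $\Delta$ has $\exp(-n/\log^Cn)$-accurate conditionals with*
$$\min\{\mathrm{KL}(\nu\|\mu),\mathrm{KL}(\mu\|\nu)\}\ge n-3.$$

Graphs excluding a fixed minor are hyperfinite, by repeated use of the separator theorem [2]. So, for a minor-closed family, the members of degree at most $\Delta$ are stable for every $\Delta$ if and only if the family omits some graph.

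### 3.3 Amplification on Grids

**Theorem 3.4 (rate on grids).** *For each $d\ge2$ there are $k,\delta,C$ such that, for all small $\varepsilon$ and all $m\ge\lambda^{1/(d-1)}\log^C\lambda$,*
$$\frac{1}{\lambda^{1/(d-1)}\log^C\lambda}\ \le\ \mathrm{Err}_{[m]^d}(\varepsilon)\ \le\ \frac{C}{\lambda^{1/(d-1)}}.$$
*In the lower bound, each $q_i$ reads its grid neighbors and at most $\lambda\log^C\lambda$ other sites.*

Appx. C.5 realizes the counter in a cube of side $O(N^{1/(d-1)}\log N)$, using ferromagnetic strips as wires. For images ($d=2$), the theorem says that guaranteeing $\theta$ nats per pixel takes accuracy $\exp(-\theta^{-1+o(1)})$. Compatible conditionals need only $\theta/2$.

The same arguments locate the threshold for total variation on $[m]^d$ as $m\to\infty$. Accuracy $\exp(-Cm^{d-1})$ makes the distance tend to zero, by Thm. 2.3 with $S=\emptyset$. Accuracy $\exp(-m^{d-1}/\log^Cm)$ allows it to tend to one, by Thm. 3.2 for the largest counter that fits in the grid.

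## 4 Conclusions and Discussions

Whether accurate conditionals give an accurate pseudo-Gibbs joint depends on the graph. They do on hyperfinite graphs, but on grids the required accuracy is exponentially demanding. On general graphs no accuracy independent of $n$ suffices.

This supports enforcing compatibility, as [20] does during training. It can also be enforced afterwards, by substituting $q$ into Brook's product formula [7, 22]:
$$\hat\mu(x)\propto\prod_i\frac{q_i(x_i|x_{<i},0_{>i})}{q_i(0|x_{<i},0_{>i})}.$$
Each factor is within $e^{\pm2\varepsilon}$ of its true value, so $|\log(\hat\mu/\mu)|\le4\varepsilon n$ on every graph.

Some cases remain open. The grid bounds differ by a power of $\log\log1/\varepsilon$, and the upper bound covers only $\mathrm{KL}(\nu\|\mu)$. The lower bounds use worst-case errors that depend on sites outside the true neighborhood. We do not know whether they persist for errors confined to that neighborhood, or for the random errors of a particular estimator.

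# Supplementary Materials

## A Background

**A.1 Entropy.** For $f\ge0$, let $\mathrm{Ent}_\rho f:=\mathbb E_\rho[f\log f]-\mathbb E_\rho f\log\mathbb E_\rho f$. Conditional versions are written $\mathrm{Ent}(f|X)$, and $\mathrm{Ent}_if:=\mathrm{Ent}(f|x_{-i})$. For $f=\tau/\rho$, the chain rule gives
$$\mathbb E_\rho\mathrm{Ent}(f|X)=\mathrm{KL}(\tau\|\rho)-\mathrm{KL}(\tau_X\|\rho_X).$$
This quantity decreases under further conditioning. For product measures, $\mathrm{Ent}f\le\sum_i\mathbb E\,\mathrm{Ent}_if$. On a finite space,
$$\mathrm{Var}_\rho\sqrt f\le\mathrm{Ent}_\rho f\le\big(2+\log(1/\min\rho)\big)\mathrm{Var}_\rho\sqrt f.\tag{3}$$
The first inequality follows from Jensen's inequality, and the second from [10, Thm. A.1].

**A.2 Codes** [28]. There are binary codes of constant rate and constant relative distance with linear-size encoding circuits. By prepending the message, we may assume that each codeword begins with it.

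**A.3 Assignment testers** [11, Secs. 8–9; 5]. There are a fixed alphabet and a constant $c_0>0$ with the following property. Every Boolean circuit of size $u$ has a system of $u\cdot\mathrm{polylog}\,u$ two-variable constraints, on its input bits and on auxiliary variables, such that:

- Every accepted input extends to a satisfying assignment.
- If an input has relative distance $\theta$ from the accepted set, every extension violates at least a fraction $c_0\theta$ of the constraints.

**A.4 Expanders** [17]. On any number of vertices there is a bounded-degree multigraph in which every set $X$ of at most half the vertices has at least $|X|$ outgoing edges.

Also, for every $\sigma>0$ there is a $D$ such that, for all large $M$, some $D$-regular graph on $M$ vertices satisfies
$$e(X,Y)\ge D|X||Y|/M-\sigma DM$$
for all disjoint $X,Y$. This is the expander mixing lemma applied to a random regular graph.

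**A.5 Routing** [1]. Every permutation of the grid $[m]^{d-1}$ can be carried out in $O_d(m)$ rounds, each swapping disjoint pairs of adjacent vertices.

**A.6 Potts models** [13, Chs. 1 and 3]. Give each coloring of a finite graph by $\Sigma$ the weight $e^{-\beta\cdot\#\text{bichromatic edges}}$. The probability that two vertices have the same color is at least their connection probability in independent bond percolation, with each edge closed with some probability $\zeta\le|\Sigma|e^{-\beta}$.

## B Lemmas

In a $\delta$-field, the conditional of a variable given any subset of the others is at least $\delta$, since it is an average of full conditionals. Fixing some variables leaves a $\delta$-field on the induced graph.

**Lemma B.1.** *Let $\rho$ be a $\delta$-field on a graph with at most $b$ vertices and width at most $\omega$. Then*
$$\mathrm{Var}_\rho g\le b\,\delta^{-\omega-1}\sum_j\mathbb E_\rho\mathrm{Var}_jg,\qquad\mathrm{Ent}_\rho f\le b^2\delta^{-\omega-3}\sum_j\mathbb E_\rho\mathrm{Ent}_jf.$$

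*Proof.* Use an ordering of width at most $\omega$. Let $\partial$ be the set of vertices before $j$ that have a neighbor at or after $j$. By the Markov property,
$$\rho(u)=\rho(u_{<j})\rho(u_{\ge j}|u_\partial)\ge\rho(u_{<j})\rho(u_{\ge j},u_\partial)\ge\delta^\omega\rho(u_{<j})\rho(u_{\ge j}).$$
Draw $x,x'$ independently from $\rho$ and put $z^j:=(x'_{\le j},x_{>j})$. Then
$$\Pr(z^{j-1}=u,\ x'_j=a)\le\rho(u_{<j})\rho(u_{\ge j})\le\delta^{-\omega-1}\rho(u)\rho_j(a|u_{-j}).$$
By Cauchy–Schwarz,
$$\mathrm{Var}_\rho g\le\frac b2\sum_j\mathbb E\big(g(z^j)-g(z^{j-1})\big)^2\le b\,\delta^{-\omega-1}\sum_j\mathbb E_\rho\mathrm{Var}_jg.$$
For entropy, apply this to $g=\sqrt f$ and use (3) on both sides. Here $\min\rho\ge\delta^b$, and $2+b\log(1/\delta)\le b\delta^{-2}$ because $\delta\le1/2$. ∎

**Lemma B.2.** *Let $\rho^1,\rho^2,\dots$ be finitely many positive laws of pairs $(x,x')$. Suppose that each satisfies*
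$$\mathrm{Ent}f\le\Lambda\big(\mathbb E\,\mathrm{Ent}(f|x)+\mathbb E\,\mathrm{Ent}(f|x')\big)\quad\text{for all }f\ge0.\tag{4}$$
*Then their product satisfies (4), with $x$ and $x'$ the tuples of first and second coordinates.*

*Proof.* Inequality (4) for $\rho$ says that every law $\tau$ satisfies
$$\mathrm{KL}(\tau_x\|\rho_x)+\mathrm{KL}(\tau_{x'}\|\rho_{x'})\le(2-1/\Lambda)\,\mathrm{KL}(\tau\|\rho).$$
Given $\tau$ on the product, apply this to the law of the $j$th pair conditional on all earlier pairs. Take expectations and sum over $j$. By the chain rule, the right sides sum to $(2-1/\Lambda)\mathrm{KL}(\tau\|\bigotimes_j\rho^j)$.

By convexity, the first terms on the left do not increase if we condition only on the earlier $x$'s. They then sum to the divergence of the $x$-marginals. The second terms are handled in the same way. ∎

## C Proofs

### C.1 Proof of Theorem 2.3 and Corollary 2.4

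In any context, $u:=\log(q_i/\mu_i)$ lies in $[-\varepsilon,\varepsilon]$ and satisfies $\mathbb E_{q_i}e^{-u}=1$. Hoeffding's lemma gives
$$\mathrm{KL}(q_i\|\mu_i)=\log\mathbb E_{q_i}e^{-(u-\mathbb E_{q_i}u)}\le\varepsilon^2/2.\tag{5}$$

**Random scan.** Let $f:=\nu/\mu$. The kernel $Q_i$ preserves the marginal of $x_{-i}$, so
$$\mathrm{KL}(\nu Q_i\|\mu)=\mathrm{KL}(\nu\|\mu)-\mathbb E_\mu\mathrm{Ent}_if+\mathbb E_\nu\mathrm{KL}(q_i\|\mu_i).$$
Since $\nu$ is the average of the laws $\nu Q_i$, convexity and (5) give $\sum_i\mathbb E_\mu\mathrm{Ent}_if\le n\varepsilon^2/2$.

The marginal on $S$ contributes at most $|S|\log(1/\delta)$ to the divergence. Given $x_S$, the components of $G^2-S$ are independent under $\mu$. Tensorize over components and apply Lem. B.1 in each:
$$\mathrm{KL}(\nu\|\mu)\le|S|\log(1/\delta)+b^2\delta^{-\omega-3}n\varepsilon^2/2.$$

**Ordered scan.** Consider the states before and after a sweep, under the learned and the true conditionals:
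$$\Pi(x,x'):=\nu(x)\prod_iq_i(x'_i|x'_{<i},x_{>i}),\qquad\Pi_0(x,x'):=\mu(x)\prod_i\mu_i(x'_i|x'_{<i},x_{>i}).$$
Both marginals of $\Pi$ are $\nu$, and both marginals of $\Pi_0$ are $\mu$. With $F:=\Pi/\Pi_0$, the chain rule and (5) therefore give
$$\mathbb E_{\Pi_0}\mathrm{Ent}(F|x)=\mathbb E_{\Pi_0}\mathrm{Ent}(F|x')=\mathrm{KL}(\Pi\|\Pi_0)-\mathrm{KL}(\nu\|\mu)\le n\varepsilon^2/2.\tag{6}$$

Regard $\Pi_0$ as a field on $2n$ variables. Two variables interact only if their sites are within distance two. Changing one variable changes $\Pi_0$ by a factor of at most $\delta^{-\Delta-1}$. Since $k\le1/\delta$, all conditionals are at least $\delta_1:=\delta^{\Delta+2}$.

Given $(x_S,x'_S)$, the law $\Pi_0$ is a product over the components of $G^2-S$. Each factor has at most $2b$ variables and width at most $2\omega+1$. Apply Lem. B.1 to a factor. The term of each primed variable is at most $\mathbb E\,\mathrm{Ent}(f|x)$, and the term of each unprimed variable is at most $\mathbb E\,\mathrm{Ent}(f|x')$. So each factor satisfies (4) with $\Lambda:=4b^3\delta_1^{-2\omega-4}$.

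Lem. B.2 and (6) now give
$$\mathbb E\,\mathrm{Ent}(F|x_S,x'_S)\le\Lambda\big(\mathbb E\,\mathrm{Ent}(F|x,x'_S)+\mathbb E\,\mathrm{Ent}(F|x',x_S)\big)\le\Lambda n\varepsilon^2.$$
Hence
$$\mathrm{KL}(\nu\|\mu)\le\mathrm{KL}(\Pi\|\Pi_0)\le2|S|\log(1/\delta_1)+\Lambda n\varepsilon^2.$$
This proves the theorem.

**The corollary.** In a hyperfinite family, take a set of at most $\theta n$ sites whose deletion leaves components of size at most $b$. Let $S$ be this set together with its neighbors. Each component of $G^2-S$ lies within one of those components, so it has size and width at most $b$. Let $\varepsilon\to0$ and then $\theta\to0$.

In $[m]^d$, let $S$ contain the sites with some coordinate congruent to $0$ or $-1$ modulo $L$. Then $|S|\le4dn/L$ and $b\le L^d$. The lexicographic order gives $\omega\le2L^{d-1}$. For $d=1$, take $L=\lceil\varepsilon^{-1/2}\rceil$. For $d\ge2$, take $L=\lfloor(c'\lambda)^{1/(d-1)}\rfloor$, with $c'$ small enough that $b^3e^{C(\omega+1)}\le1/\varepsilon$. ∎

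### C.2 Proof of Theorem 2.5

All expectations and $L^2$ norms are under $\pi$. Let $\varphi(u):=u/(1+u)$, and for a law $\rho$ put $g_\rho:=\varphi(\rho/(K\pi))\in[0,1]$. For $u,v\ge0$,
$$\varphi(v)+\varphi'(v)(u-v)-\varphi(u)=\frac{(u-v)^2}{(1+u)(1+v)^2}\ge\big(\varphi(u)-\varphi(v)\big)^2.$$
Membership in $B_i$ does not depend on $x_i$. Outside $B_i$ we have $\rho Q_i/\pi=\mathbb E_i(\rho/\pi)$.

Take $u=\rho/(K\pi)$ and $v=\mathbb E_iu$, and integrate over the complement of $B_i$. The linear term vanishes. On $B_i$, use $|g_{\rho Q_i}-g_\rho|\le1$. This gives
$$\|g_{\rho Q_i}-g_\rho\|^2\le\mathbb E\,g_{\rho Q_i}-\mathbb E\,g_\rho+2\pi(B_i).\tag{7}$$

For the random scan, let $g_i:=g_{\nu Q_i}$. Concavity and stationarity give $\sum_i(\mathbb Eg_i-\mathbb Eg)\le0$. So (7) yields $\sum_i\|g_i-g\|^2\le2\xi$.

For an ordered scan, let $g_i:=g_{\nu Q_1\cdots Q_i}$, so that $g_0=g_n=g$. The means in (7) telescope, giving $\sum_i\|g_i-g_{i-1}\|^2\le2\xi$.

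In both cases $\|g_i-g\|^2\le2n\xi$, and outside $B_i$ the function $g_i$ does not depend on $x_i$. Therefore $\mathbb E\,\mathrm{Var}_i(g)\le2n\xi+\pi(B_i)$. Sum over $i$. ∎

### C.3 Proof of Proposition 3.1

**(1) A locally checkable increment.** Let $E_0$ encode $\{0,\dots,2^\ell-1\}$ into $\ell_0=\Theta(\ell)$ bits with relative distance $\gamma$, as in A.2. A circuit of size $O(\ell)$ accepts exactly the pairs $(E_0(s),E_0(s+1))$ with $0\le s\le2^\ell-2$.

Apply A.3 to get $M_0\le\ell\cdot\mathrm{polylog}\,\ell$ constraints. By repeating all constraints equally, assume $M_0\ge2\ell_0$. Put $R:=\lceil M_0/(2\ell_0)\rceil$ and $M:=R\ell_0\in[M_0/2,M_0]$.

Replace each variable by a cloud containing one copy per occurrence. Add $R$ further copies to the cloud of each input bit. Within each cloud, impose equality along the edges of an expander of the first kind in A.4.

The further copies form two words $a,a'\in\{0,1\}^M$. Call the other copies $p$, and call the system $\Psi(a,a',p)$. Each variable occurs a bounded number of times. The number $M'$ of constraints satisfies $M\le M'\le C_2M$ for a constant $C_2$.

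Let $E$ be $E_0$ with each bit repeated $R$ times. Every pair $(E(s),E(s+1))$ extends to a solution of $\Psi$.

Conversely, suppose that $(a,a',p)$ violates $v$ constraints. In each cloud, every value other than a chosen most frequent one occupies at most half the cloud. By expansion, at most $2v$ copies in total differ from the most frequent value of their cloud. The most frequent values therefore violate at most $3v$ constraints of the tester. By A.3, for some $s$,
$$\big|(a,a')-(E(s),E(s+1))\big|\le2M\cdot\frac{3v}{c_0M_0}+2v\le C_1v,\tag{8}$$
where $C_1:=6/c_0+2$.

**(2) A distributed clock.** For $j\in\mathbb Z_5$, take a register $a_j\in\{0,1\}^M$ and auxiliary variables $p_j$. Call $\Psi(a_j,a_{j+1},p_j)$ *link $j$*. For each constraint $u$ of $\Psi$, take a clock variable $t_u\in\mathbb Z_5$.

Fix $0<\theta<\min\{1/20,\gamma/(6C_1C_2)\}$. On the $M'$ clock variables, place a graph of the second kind in A.4, with $\sigma=\theta/10$. Impose two types of constraint:

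- For each edge $uv$, require $t_u-t_v\in\{-1,0,1\}$.
- For each $u$ and $j$, require constraint $u$ of link $j$ whenever $t_u\in\{j-1,j,j+1\}$.

**(3) The counter cannot skip.** Suppose that $y$ violates fewer than $\theta M'/10$ constraints. Let $t$ be its most frequent clock value, with ties broken by a fixed rule. At least $M'/5$ clocks equal $t$.

Fewer than $\theta M'$ clocks lie outside $\{t-1,t,t+1\}$. Otherwise, by A.4, at least $DM'(\theta/5-\theta/10)$ edges would join them to clocks equal to $t$, and all these edges would be violated.

It follows that at most $2\theta M'$ constraints of link $t$ fail. By (8), $(a_t,a_{t+1})$ is at distance less than $\gamma M/3$ from $(E(s),E(s+1))$ for some $s$, which is unique. Define $s(y):=s$. On all other assignments, put $s(y):=0$.

Let $y'$ also violate fewer than $\theta M'/10$ constraints, and suppose $|y-y'|\le\min\{\gamma M/3,M'/20\}$. The most frequent clock value $t'$ of $y'$ is taken by at least $M'/5-M'/20>\theta M'$ clocks of $y$. Hence $t'=t+e$ with $e\in\{-1,0,1\}$.

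Links $t$ and $t'$ thus share a register. The codewords to which it decodes in $y$ and in $y'$ are at distance less than $\gamma M$, so they coincide. This gives $s(y')=s(y)+e$.

**(4) The counter can run.** Read link and register indices modulo 5. For $1\le s\le2^\ell-3$, say that an assignment is *at stage $s$* if:

- all clocks equal $s$ modulo 5;
- $a_j=E(j)$ for $s-1\le j\le s+2$;
- links $s-1,s,s+1$ are satisfied.

Such an assignment violates nothing, and its counter value is $s$.

At stage $s\le2^\ell-4$, the variables $a_{s+3}$ and $p_{s+2}$ occur only in links $s+2$ and $s+3$, which are switched off. Rewrite them one at a time so that $a_{s+3}=E(s+3)$ and link $s+2$ is satisfied. Then advance the clocks one at a time. This reaches stage $s+1$ without any violation. Let $y^0$ be at stage $1$, and let $y^1$ be the assignment reached at stage $2^\ell-3$.

**(5) Normal form.** Let all variables take values in one alphabet $\Sigma$, read through fixed surjections onto their ranges. Give each constraint private copies of its variables, and join each copy to its original by an equality. We call the constraints on the copies *checks*, and the equalities *ties*. Compute $s$ from the originals.

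If the originals violate an old constraint, then its check or one of its ties is violated. So the originals violate at most $V(y)$ old constraints. Changing a variable and then its copies violates only boundedly many constraints at any time.

The total number $N$ of variables is $\Theta(M)$ and at least $\ell$. Taking $\Delta_0$ large and $\eta$ small gives (i)–(iii). ∎

### C.4 Proof of Theorem 3.2

Write $\varepsilon=\varepsilon_\ell$. Throughout, $\ell$ is large.

**(1) Accuracy.** In a good context, any two completions differ in at most $r\le\eta N$ variables. By Prop. 3.1(iii), $s$ varies by at most one among them. Thus $\pi_i/\mu_i\in[e^{-\varepsilon},e^\varepsilon]$ there, and $q$ is $\varepsilon$-accurate.

**(2) The corridor.** Let $Z:=\sum_yW(y)\in[1,e^{\kappa N}]$ and $Z':=\sum_yW(y)e^{\varepsilon s(y)}$. Note that $\pi(h|y)=\mu(h|y)$, that $0\le\varepsilon s\le2AN$, and that $\varepsilon s(y^1)\ge AN$.

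Let $\mathcal B:=\{y:|y-y^0|\le\alpha N\}$. On $\mathcal B$ we have $V\le\eta N/2$, and hence $s\le2$. Moreover,
$$\mu(y\notin\mathcal B)\le e^{\kappa N-H\alpha N}=e^{-2N}.\tag{9}$$
Let $\mathcal C$ be the union of $\mathcal B$ and the path in Prop. 3.1(ii). It is connected by single-variable changes, and $V\le\eta N/2$ on it. So every $y\in\mathcal C$ has
$$\pi(y)\ge\pi_*:=e^{-J\eta N/2-HN}/Z'.$$

**(3) The leak.** If a context is not good, all its completions have $V>\eta N-r\Delta_0\ge0.9\eta N$. Therefore
$$\xi\le n\,e^{(\kappa+2A-0.9J\eta)N}/Z'.$$
Apply Thm. 2.5 with $K:=Z'e^{-(\kappa+2)N}$, and let $\mathcal E:=\sum_i\mathbb E_\pi\mathrm{Var}_i(g)$. By the choice of $J$,
$$\mathcal E/\pi_*\le3n^3e^{-(2\kappa+3)N}.\tag{10}$$

**(4) Propagation along the corridor.** Let $\bar g(y):=\mathbb E_\pi[g|y]$. Given $y$, the hidden variables satisfy the variance inequality of Lem. B.1 with a constant $\Gamma=N^{O(1)}$. The expected conditional variance over one variable is at most that over its site. So for $y\in\mathcal C$,
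$$\mathrm{Var}_\pi(g|y)\le\Gamma r\,\mathcal E/\pi_*.$$

Let $y,y'\in\mathcal C$ differ in one variable, held by site $i$. With $h\sim\mu(\cdot|y)$,
$$\bar g(y)-\bar g(y')=\mathbb E[g(y,h)-g(y',h)]+\mathbb E[g(y',h)-\bar g(y')].$$
The context of site $i$ at $(y,h)$ is good, so $\pi_i\ge\delta e^{-\varepsilon}$ there. The square of the first term is therefore at most $2e^\varepsilon\delta^{-1}\mathcal E/\pi_*$.

For the second term, $\mu(y,h)/\mu(y',h)\in[\delta,1/\delta]$ for all $h$, which implies $\mu(h|y)\le\delta^{-2}\mu(h|y')$. So its square is at most $\delta^{-2}\mathrm{Var}_\pi(g|y')$.

By (10),
$$|\bar g(y)-\bar g(y')|\le N^{O(1)}e^{-(\kappa+3/2)N}.$$
Any two points of $\mathcal C$ are joined within $\mathcal C$ by at most $e^{\kappa N}$ changes. Thus $\bar g$ varies by at most $e^{-N}$ on $\mathcal C$.

**(5) Conclusion.** We have $\pi(y^1)\ge e^{(A-H)N}/Z'=e^{(\kappa+3)N}/Z'$. Since $g\le\nu/(K\pi)$,
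$$\bar g(y^1)\le\frac{\nu(y^1)}{K\pi(y^1)}\le e^{-N}.$$
Hence $\bar g\le2e^{-N}$ on $\mathcal B$.

Let $U:=\{y\in\mathcal B,\ g\le1/2\}$. Markov's inequality and (9) give $\mu(U)\ge1-5e^{-N}$. On $U$,
$$\nu\le K\pi=\frac{KZ}{Z'}e^{\varepsilon s}\mu\le e^{-2N+2\varepsilon}\mu,$$
so $\nu(U)\le e^{-N}$.

Finally, Cauchy–Schwarz on $U$ and on its complement gives $\sum_x\sqrt{\mu(x)\nu(x)}\le(1+\sqrt5)e^{-N/2}$. By Jensen's inequality, each of the two KL divergences is at least $-2\log\sum_x\sqrt{\mu(x)\nu(x)}\ge N-3$. ∎

### C.5 Proof of Theorem 3.4

The upper bound is Cor. 2.4. For the lower bound, we realize the normal form of C.3(5) on a grid.

**(1) Wires.** Put $m_0:=\lceil N^{1/(d-1)}\rceil$ and $w:=\lceil\log N\rceil$. Let $T=O(m_0)$ bound the number of routing rounds for $[m_0]^{d-1}$ in A.5.

A *wire* is a Potts model over $\Sigma$ on a rectangular grid with $w$ rows and $2wT+1$ columns. Its *terminals* are its two bottom corners. For large $N$, the number of columns is at most $N^2\le e^{2w}$.

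By color symmetry, summing out the other vertices leaves a factor proportional to
$$\exp\big(-J(\beta)\,\mathbb 1[\text{terminals differ}]\big),$$
where $J(\beta)$ is continuous and $J(0)=0$.

Consider the percolation in A.6. If the terminals are disconnected, a self-avoiding dual path crosses only closed edges, entering through the bottom side and leaving through another side. Suppose it crosses $j$ edges. If it leaves through the top, then $j\ge w$. Otherwise its first edge is among the $j$ bottom edges nearest one of the two corners. So the probability of disconnection is at most
$$e^{2w}\sum_{j\ge w}(3\zeta)^j+\sum_{j\ge1}2j(3\zeta)^j.$$
This tends to zero as $\beta\to\infty$, uniformly in $N$. Hence $J(\beta)\to\infty$ uniformly, and there is a $\beta$, bounded independently of $N$, with $J(\beta)=J$.

In $W$, replace the factor of each tie by a wire with this $\beta$, whose terminals are the two tied variables. The other wire vertices are hidden variables. The marginal of $y$ is still exactly proportional to $W$. Given $y$, the hidden graph has width at most $w$, by ordering it wire by wire and column by column.

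**(2) Layout.** Assign distinct starting points in $[m_0]^{d-1}$ to the original variables, and distinct destinations to the checks. The ties form a bipartite graph of degree at most $\Delta_0$, so they split into $\Delta_0$ matchings. Extend each matching to a permutation and route it by A.5. Each tie gets a trajectory of $T$ rounds, and at most $\Delta_0$ trajectories occupy any point in any round.

Scale space and time by $w$. A trajectory becomes a sequence $z(0),\dots,z(wT)$ in $\mathbb Z^{d-1}$ whose steps have length zero or one. Map the vertex in row $j\in\{0,\dots,w-1\}$ of its wire to
$$(z(\tau)+je_1,\ \tau)\ \text{ in column }2\tau,\qquad(z(\tau+1)+je_1,\ \tau)\ \text{ in column }2\tau+1.$$
Adjacent wire vertices go to equal or adjacent sites of $\mathbb Z^d$. All wires of an original variable start at one site, and the private copies of a check share one site.

A wire meets a site at most twice. It can meet $(z,\tau)$ only if its unscaled trajectory in round $\lfloor\tau/w\rfloor$ is within distance two of $z/w$. So each site receives at most $r=O_d(1)$ variables.

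The image lies in a cube of side $m_1=O(N^{1/(d-1)}\log N)$. Pad each site of this cube to exactly $r$ variables with independent uniform hidden variables. Each variable occurs in boundedly many energy terms of bounded size, and each term involves one site or two adjacent sites. We have obtained a $\delta$-field on $[m_1]^d$ with alphabet $\Sigma^r$ and constant $\delta$, and it is a realization.

**(3) Tiling.** Given small $\varepsilon$, take $\ell:=\lceil2\log_2(1/\varepsilon)\rceil$. Then $\varepsilon_\ell\le\varepsilon$ and $\lambda\le N\le\lambda\cdot\mathrm{polylog}\,\lambda$. For large enough $C$, the hypothesis on $m$ gives $m\ge m_1$.

Place $\lfloor m/m_1\rfloor^d\ge(m/2m_1)^d$ independent copies of the realization in $[m]^d$, each with the conditionals (2). Make the remaining sites independent and uniform, with exact conditionals. Each $q_i$ reads only its neighbors and the sites holding the $N$ counter variables of its copy.

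Updates in different copies act on separate coordinates. So the stationary law is the product of the stationary laws of the copies, under the random scan or the induced ordered scans. By additivity of KL and Thm. 3.2,
$$\frac{\mathrm{KL}(\nu\|\mu)}{m^d}\ge\frac{N-3}{(2m_1)^d}=\Omega\!\left(\frac{1}{N^{1/(d-1)}\log^dN}\right)\ge\frac{1}{\lambda^{1/(d-1)}\log^C\lambda}.\qquad∎$$
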